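# Five Growth Rates for the Smallest Bisimulation of a Stable Linear System with One Bounded Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Lazar and Belta used a polyhedral Lyapunov function to construct a finite bisimulation of an autonomous stable linear system outside a target set. We determine the cost of admitting one bounded input. We consider $x_{k+1}=Ax_k+bu_k$, $|u_k|\le 1$, with $A$ invertible and Schur, rational data, and a target set that is contractive under all inputs. The system and the observed polytopes stay fixed while the number $N$ of Lyapunov slices grows. For the worst choice of polytopes, the smallest bisimulation quotient has $\Theta(N)$, $2^{\Theta(N)}$, $2^{\Theta(N^2)}$, $2^{\Theta(N^3)}$ or $2^{2^{\Theta(N)}}$ states. The rate is decided by the dimension of the reachable subspace and, in dimension two, by the ratio of the eigenvalues. The last rate occurs exactly when this dimension is at least three.

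## 1. Introduction

Finite abstractions make model checking available for systems with a continuous state space. A bisimulation quotient is especially useful, since it satisfies the same linear-time and branching-time formulas as the system. Ding, Lazar and Belta (2012) showed that an autonomous stable linear system has such a quotient if it is observed only until it enters a target set around the origin. They cut the working set into $N$ slices along the level sets of a polyhedral Lyapunov function and refine these from the inside out. As further goals they name wider classes of systems and smaller quotients.

In this paper we show how far these two goals are compatible when one bounded input is added. A finite bisimulation still exists. For every rational system with an invertible Schur matrix and a contractive target set, we find how its smallest size grows with $N$, for the worst fixed family of rational polytopic observations. Without an input the growth is linear. If the input reaches one or two dimensions, the logarithm of the size has order $N$, $N^2$ or $N^3$. If it reaches three or more, the size is doubly exponential. The lower bounds apply to all bisimulations, so no change of algorithm avoids them.

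Our approach starts from the fact that taking predecessors sweeps a set along the vectors $b,Ab,A^2b,\dots$. Intersections of swept sets perform ruler constructions, and a bisimulation must distinguish everything they produce. In the plane, these constructions add numbers and divide them by terms of a Lucas sequence. Least common multiples of those terms account for the exponents $N^2$ and $N^3$. In higher dimensions, the number of constructed objects is raised to a power larger than one in a bounded number of steps.

Finite bisimulations are also known for switched linear systems (Aydin Gol et al., 2014), for controllable systems with unconstrained inputs and suitable observations (Tabuada and Pappas, 2006), and for certain systems with finite input alphabets (Fan and Tarraf, 2015). Regarding size, Korovina and Vorobjov (2008) prove exponential bounds for Pfaffian systems that are attained by a parameterized family. Delimpaltadakis and Gleizer (2025) bound from below the size of an abstraction of an autonomous system at a given accuracy. We know of no earlier determination of the growth rate for individual linear systems with a bounded input.

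Several ideas come from other areas. Our upper bounds count the coefficients produced by linear quantifier elimination, in the manner of Ferrante and Rackoff (1975). Quantifier elimination is doubly exponential for specially built formulas (Weispfenning, 1988; Davenport and Heintz, 1988), and Sec. 7.2 borrows their device of composing a relation with itself. Cooper and Walters (2008) proved that unrestricted joins and intersections of points and lines grow doubly exponentially. Here the system prescribes the directions, their order and the lengths of the segments.

Sec. 2 collects preliminaries, and Sec. 3 states the problem and the main theorem. Sec. 4 proves the upper bounds. Sec. 5 reduces the lower bounds to a geometric process, which is analyzed in Secs. 6 and 7. Sec. 8 concludes.

## 2. Preliminaries

Sums of sets are Minkowski sums, and $[0,1]e$ is the segment from $0$ to $e$. A polytope is closed, bounded and full-dimensional. The letters $c$ and $C$ denote positive constants that may depend on the fixed data and may change from line to line.

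### 2.1 Transition systems and bisimulations

A transition system consists of a set of states, a transition relation $\to$ and an observation map. An equivalence relation $\sim$ on the states is a *bisimulation* if equivalent states have the same observation, and if $x\sim x'$ and $x\to y$ imply $x'\to y'$ for some $y'\sim y$. Its classes are the states of the *quotient*. Every bisimulation refines a coarsest one, and states equivalent under the coarsest one are *bisimilar*.

### 2.2 Polyhedral Lyapunov functions

Consider the system
$$x_{k+1}=Ax_k+bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in[-1,1]. \tag{1}$$
Let $V(x)=\|Lx\|_\infty$, where $L$ has full column rank, and suppose that $V(Ax)\le\rho_0V(x)$ for all $x$, with $\rho_0<1$. Every Schur matrix admits such a function with $L$ rational. Choose $\Gamma>0$ with $\rho:=\rho_0+V(b)/\Gamma<1$. Then
$$V(Ax+bu)\le\rho\max\{V(x),\Gamma\}\qquad\text{for all }|u|\le 1. \tag{2}$$
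The *target set* is $\mathcal D=\{V\le\Gamma\}$, and the *working set* with $N$ slices is $\mathcal X_N=\{V\le\rho^{-N}\Gamma\}$. By (2), both are invariant, and (1) maps $\mathcal X_N$ into $\mathcal X_{N-1}$ for $N\ge 1$.

### 2.3 Counting results

We use three classical facts.

- **(F1)** A set of $h$ affine functions on $\mathbb R^n$ has at most $(2h+1)^n$ sign vectors.
- **(F2)** $2^T\le\operatorname{lcm}(1,\dots,2T)\le 2^{O(T)}$ (Chebyshev).
- **(F3)** If $U_0=0$, $U_1=1$ and $U_{g+2}=mU_{g+1}-m'U_g$ with coprime integers $m,m'$, then $\gcd(U_g,U_h)=|U_{\gcd(g,h)}|$ (Lucas; see Carmichael, 1913).

We also need the following estimate, which improves one of Chang and Solymosi (2007).

**Theorem 2.1** (Roche-Newton and Warren, 2018, Theorem 1). *Take four distinct points of the real projective plane, not all collinear. Let $G$ be a finite set that avoids the lines joining them. If, for each of the four points, $G$ is covered by $M$ lines through that point, then $|G|=O(M^{11/6})$, with an absolute constant.*

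## 3. Problem Formulation

Throughout, $A$ is invertible and Schur, and $A,b,L,\Gamma$ are rational. A *family of regions* $\mathcal R$ is a finite family of rational polytopes that are disjoint from one another and from $\mathcal D$.

**Definition 3.1.** The embedding transition system $\mathcal T$ has state set $\mathbb R^n$. A state $x\notin\mathcal D$ has the successors $Ax+bu$, $|u|\le1$, and a state in $\mathcal D$ has only itself as successor. The observation of $x$ names the region or target set containing $x$, and is empty if there is none. We write $\mathcal T_N$ for the restriction of $\mathcal T$ to $\mathcal X_N$.

For $b=0$, $\mathcal T_N$ is the embedding of Ding, Lazar and Belta. The input is not observed, so a transition may be matched using a different input value. Since $\mathcal X_N$ is invariant, bisimilarity in $\mathcal T_N$ agrees with bisimilarity in $\mathcal T$.

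**Problem 3.1.** Let $\beta(N)$ be the least number of states of a bisimulation quotient of $\mathcal T_N$. Determine its growth as $N\to\infty$, with all other data fixed.

Let $\mathcal C=\operatorname{span}\{b,Ab,A^2b,\dots\}$ be the reachable subspace and $r=\dim\mathcal C$. If $r=2$, let $\lambda,\mu$ be the eigenvalues of $A$ on $\mathcal C$.

**Theorem 3.1.** *Under the above assumptions, the growth of $\beta(N)$ is as follows.*

| Case | Condition | $\beta(N)$ |
|---|---|---|
| I | $r=0$ | $\Theta(N)$ |
| II | $r=1$, or $r=2$ and $\lambda/\mu$ is a root of unity other than $1$ | $2^{\Theta(N)}$ |
| III | $r=2$ and $\lambda=\mu$ | $2^{\Theta(N^2)}$ |
| IV | $r=2$ and $\lambda/\mu$ is not a root of unity | $2^{\Theta(N^3)}$ |
| V | $r\ge3$ | $2^{2^{\Theta(N)}}$ |

*The upper bound holds for every family of regions. The lower bound holds for some family that does not depend on $N$, and for all large $N$. In Cases II–V it holds even if only the bisimilarity classes with nonempty interior are counted.*

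The theorem follows from Props. 4.2, 5.2, 6.1, 6.4, 7.2 and 7.3.

**Example 3.1.** The running example of Ding, Lazar and Belta has
$$A=\begin{pmatrix}0.65&0.32\\-0.42&-0.92\end{pmatrix}.$$
Its eigenvalues $(-27\pm\sqrt{19273})/200$ are irrational and differ in modulus, so every rational $b\ne0$ gives Case IV. The pair $A=\operatorname{diag}(\frac12,\frac13,\frac14)$, $b=(1,1,1)^{\mathsf T}$ is already in Case V.

## 4. Upper bounds on the size of the quotient

Write $f^\circ$ for the linear part of an affine function $f$, and define
$$f^\pm(x)=f(Ax\pm b),\qquad (f*g)(x)=f^\circ(b)\,g(Ax)-g^\circ(b)\,f(Ax).$$
Let $\mathcal F_0$ consist of rational affine functions defining the facets of $\mathcal D$ and of the regions. Put
$$\mathcal F_{t+1}=\mathcal F_0\cup\{f^+,\ f^-,\ f*g \mid f,g\in\mathcal F_t\}.$$

**Proposition 4.1.** *If $x\in\mathcal X_t$ and $x'$ have the same signs on $\mathcal F_t$, then they are bisimilar. Hence $\beta(N)\le(2|\mathcal F_N|+1)^n$, and the bisimilarity classes of $\mathcal T_N$ are semi-linear.*

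*Proof.* We use induction on $t$. The two states have the same observation. If $x\in\mathcal D$ they are bisimilar, and this covers $t=0$.

Otherwise consider the functions $u\mapsto f(Ax)+uf^\circ(b)$ for $f\in\mathcal F_{t-1}$. The signs of $f^\pm(x)$ give the sign of each constant function, and the position relative to $\pm1$ of the root of each nonconstant one. The signs of $(f*g)(x)$ give the order of the roots. Thus the successors of $x$ and of $x'$ realize the same sign vectors on $\mathcal F_{t-1}$. Those of $x$ lie in $\mathcal X_{t-1}$, so by induction the two sets of successors meet the same bisimilarity classes. Hence $x$ and $x'$ are bisimilar. The count follows from (F1). ∎

**Proposition 4.2.** *All upper bounds of Theorem 3.1 hold, and so does the lower bound in Case I.*

*Proof.* *Case I.* The system is deterministic, so classes correspond to words of observations. Suppose the regions lie in $\mathcal X_{N_0}$. A word consists of at most $N$ empty observations, then at most $N_0$ further observations, and then the target forever. There are $O(N)$ such words. Conversely, fix $x\notin\mathcal D$. The states $A^{-t}x$ need different numbers of steps to reach $\mathcal D$, and for large $N$ they lie in $\mathcal X_N$ whenever $0\le t\le cN$.

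*Case V.* We have $|\mathcal F_{t+1}|\le|\mathcal F_0|+2|\mathcal F_t|+|\mathcal F_t|^2$, so $|\mathcal F_N|\le2^{O(2^N)}$.

*Cases II–IV.* Call $\tau(f)=(f^\circ(b),\dots,f^\circ(A^{r-1}b))$ the *type* of $f$. Let $J$ be the matrix of $A$ on $\mathcal C$ in the basis $b,\dots,A^{r-1}b$. Then $\tau(f^\pm)=\tau(f)J$. For $r=1$ we have $\tau(f*g)=0$, and for $r=2$,
$$\tau(f*g)=\det(\tau(f),\tau(g))\,(0,1)J.$$
Rescale each function of nonzero type, as it is generated, so that its type is a primitive integer vector. This does not affect Prop. 4.1. Up to sign, every nonzero type in $\mathcal F_0,\dots,\mathcal F_N$ is then the primitive vector $\tau_j$ along $\tau J^j$, where $0\le j\le N$ and $\tau$ lies in a fixed finite set of integer vectors. Let $M$ bound the entries of these vectors $\tau_j$. Let $\Lambda$ be the least common multiple of their nonzero pairwise determinants, with $\Lambda=1$ if $r=1$.

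Choose an integer $\kappa\ge1$ that makes $\kappa A,\kappa b,\kappa J,\kappa J^{-1}$ integral. If $\tau$ is primitive, the gcd of the entries of $\kappa\tau J$ divides $\kappa^2$. So the factor that makes $\tau J$ primitive is a multiple of $1/\kappa$ and is at most $\kappa$. Consequently, passing from $\mathcal F_t$ to $\mathcal F_{t+1}$ multiplies a common denominator of all coefficients by $\kappa^2\Lambda$, and their largest absolute value by $O(M)$. Counting the possible coefficients gives
$$\log\beta(N)=O\big(N\log(2M\Lambda)\big). \tag{3}$$

In Case II a power of $J$ is scalar, so $M\Lambda=O(1)$.

In Case III, $J=\lambda(I+J_0)$ with $J_0$ rational and $J_0^2=0$. Take an integer $k\ge1$ with $kJ_0$ integral. Then $k\tau(I+jJ_0)$ is an integer multiple of $\tau_j$. Hence $M=O(N)$, and $\det(\tau_i,\tau'_j)$ divides $k^2\det(\tau,\tau'(I+(j-i)J_0))$, an integer of size $O(N)$. By (F2), $\Lambda\le2^{O(N)}$.

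In Case IV put $\hat J=\kappa J$. Then $M\le2^{O(N)}$, and for $i\le j$ the number $\det(\tau_i,\tau_j')$ divides $(\det\hat J)^i\det(\tau,\tau'\hat J^{j-i})$. The second factor takes $O(N)$ values, each of size $2^{O(N)}$. Hence $\Lambda\le2^{O(N^2)}$.

In each case (3) gives the stated bound. ∎

## 5. Bisimulations and swept partitions

A *complex* is a finite partition of $\mathcal C$ into relatively open convex sets, called cells, such that the closure of each cell is a union of cells. The faces of a hyperplane arrangement form a complex. The next statement is a version of the chamber complex of a projection (Billera and Sturmfels, 1992).

**Proposition 5.1.** *Let $P$ be a complex and $e\in\mathcal C\setminus\{0\}$. Call $z,z'$ equivalent if $z+[0,1]e$ and $z'+[0,1]e$ meet the same cells. Then the equivalence classes form a complex. If $z,z'$ are equivalent, they lie in the same cell of $P$, and so do $z+e$ and $z'+e$.*

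*Proof.* Suppose that $y\in E$, $y+se\in E'$, $y'\in E'$ and $y'+s'e\in E$, for cells $E,E'$ and $s,s'>0$. With $\theta=s'/(s+s')$, the point
$$\theta y+(1-\theta)(y'+s'e)=\theta(y+se)+(1-\theta)y'$$
lies in both cells, so $E=E'$. Thus the segments of equivalent points meet their cells in the same order. This proves the last assertion.

Let $E_1,\dots,E_k$ be the ordered list of cells for a class $Q$. We claim that
$$Q=E_1\cap(E_k-e)\cap\bigcap_{1<j<k}\big(E_j-(0,1)e\big). \tag{4}$$
The inclusion $\subseteq$ is clear. For the converse, note that the point where a segment passes from $E_j$ to $E_{j+1}$ lies in one of these cells and in the closure of the other. So one cell is contained in the closure of the other, and every segment from a point of $E_j$ to a point of $E_{j+1}$ stays in $E_j\cup E_{j+1}$. If $z'$ belongs to the right side of (4), such segments cover $z'+[0,1]e$, and $z'\in Q$. For $k=1$, convexity suffices.

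By (4), $Q$ is relatively open and convex. Its closure is the intersection of the sets $\bar E_1$, $\bar E_k-e$ and $\bar E_j-[0,1]e$ (Rockafellar, 1970, Theorem 6.5). Each of these is a union of classes. ∎

Put $d_t=A^{t-1}b\in\mathcal C$ for $t\in\mathbb Z$. Any $r$ consecutive vectors $d_t$ form a basis of $\mathcal C$. By (2),
$$Z_t:=\sum_{s=1}^t[-1,1]d_s\subseteq\mathcal D .$$

**Definition 5.1.** Fix a finite set $\mathcal H$ of rational affine hyperplanes of $\mathcal C$ and signs $\epsilon_t=\pm1$, and put $e_t=2\epsilon_td_t$. Let $P_0$ be the complex of faces of $\mathcal H$. Let $P_t$ arise from $P_{t-1}$ by Prop. 5.1 with $e=-e_t$. A set is *available at time $t$* if it is a union of cells of $P_t$.

Given an open ball $K\subset\mathcal C$, a hyperplane $H$ of $\mathcal C$ is a *wall at time $t$* if some available set $S\subseteq H$ is such that $S\cap K$ has nonempty interior in $H$.

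Prop. 5.1 gives two rules, which we use without further mention.

1. Available sets remain available, and their intersections are available.
2. If $S$ is available at time $t-1$, then $S+e_t$ and the *sweep* $S+[0,1]e_t$ are available at time $t$.

**Proposition 5.2.** *For any $\mathcal H$ and $K$ there are a family of $2|\mathcal H|$ regions and a constant $C$ with the following property. If some choice of signs gives $w$ walls at time $t\ge1$, then for $N\ge Ct$ the system $\mathcal T_N$ has at least $\sqrt w$ bisimilarity classes with nonempty interior.*

*Proof.* *From walls to open cells.* For a wall $H$, take an open ball $K'\subseteq K$ centered on $H$ such that $K'\cap H$ is covered by cells contained in $H$. By convexity, each open cell meets $K'$ on at most one side of $H$. The closures of the open cells on either side cover $K'\cap H$. So there are two distinct open cells whose closures share a relatively open part of $H$, and this pair determines $H$. Thus at least $\sqrt w$ open cells of $P_t$ meet $K$.

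Define $P_t^*$ like $P_t$, but with the segments $z+[-1,1]d_t$. By induction, $P_t$ is the translate of $P_t^*$ by $\sum_{s\le t}\epsilon_sd_s\in\mathcal D$. Hence at least $\sqrt w$ open cells of $P_t^*$ meet $K+\mathcal D$. The complex $P^*_t$ does not depend on the signs.

*The regions.* Let $\pi:\mathbb R^n\to\mathcal C$ be a rational linear projection. For a point $\bar x$ chosen below, put $z_t(x)=\pi(A^tx-\bar x)$. Then
$$z_{t-1}(Ax+bu)=z_t(x)+ud_t. \tag{5}$$
Let $G_0,\dots,G_{m-1}$ be the closed half-spaces of $\mathcal C$ bounded by members of $\mathcal H$. Let $G_i'$ be the translate of $G_i$ with
$$G_i'+\sum_{s=1-i}^0[-1,1]d_s=G_i .$$
Take $W=k\mathcal D$, with the integer $k$ so large that the interior of $W$ contains $K+2\mathcal D$ and meets every half-space $\{y\mid\pi A^{-i}y\in G_i'\}$. By (2), $W$ is invariant.

For $\bar x\ne0$, the points $0,\bar x,A\bar x,\dots$ are distinct. We can therefore choose $\bar x$ rational and so large that $\mathcal D$ and the sets $W_{-i}=A^i\bar x+W$, $0\le i<m$, are pairwise disjoint. The regions are
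$$\mathcal R_i=\{x\in W_{-i}\mid z_{-i}(x)\in G_i'\}.$$

*Separating states.* For $t\ge1$ put $W_t=\{x\mid A^tx+Z_t\subseteq W_0\}$. System (1) maps each $W_t$ into $W_{t-1}$ whenever both are defined. No $W_t$ meets $\mathcal D$, since $\mathcal D$ is invariant.

We claim that if $t\ge0$ and $x,x'\in W_t$ are bisimilar, then $z_t(x)$ and $z_t(x')$ lie in the same cell of $P_t^*$. For $t=0$ this holds because $z_0(x)\in G_i$ exactly when $x$ has a path of length $i$ ending in $\mathcal R_i$. The inductive step follows from (5) and the definition of $P_t^*$.

Finally, let $z\in K+\mathcal D$ lie in an open cell of $P_t^*$. A neighborhood of $x=A^{-t}(\bar x+z)$ lies in $W_t$ and is mapped into that cell by $z_t$. Since $V(x)\le2^{O(t)}$, we may take the neighborhood inside $\mathcal X_N$ when $N\ge Ct$. By Prop. 4.1 it meets a class with nonempty interior. By the claim, different cells give different classes. ∎

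It remains to construct many walls. We may choose the signs as the construction proceeds.

## 6. Lower bounds in reachable dimensions one and two

**Proposition 6.1.** *In Case II, one hyperplane suffices to obtain $2^{ct}$ walls in a fixed ball at every large time $t$.*

*Proof.* Choose $q$ with $A^qb=\kappa b$ and $0<|\kappa|\le\frac12$. Let $\mathcal H=\{\ker f\}$, where $f$ is a rational linear function on $\mathcal C$ with $f(b)=1$, and take all signs positive. For $I\subseteq\{0,\dots,k-1\}$, the hyperplane
$$\ker f+\sum_{j\in I}e_{1+jq}=\Big\{f=2\sum_{j\in I}\kappa^j\Big\}$$
is available at time $kq$ and meets $2\mathcal D$. These $2^k$ hyperplanes are distinct. ∎

For the rest of this section, put $\nu=2$ in Case III and $\nu=3$ in Case IV.

### 6.1 Denominators

Choose an even $q>0$ such that the restriction $B$ of $A^q$ to $\mathcal C$ has either positive eigenvalues, or eigenvalues $\varrho e^{\pm i\vartheta}$ with $0<\vartheta<\pi/200$ and $\vartheta/\pi$ irrational. Put $\Delta=\det B>0$ and
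$$a_0=0,\qquad a_1=1,\qquad a_{g+2}=(\operatorname{tr}B)\,a_{g+1}-\Delta a_g.$$
Then $a_g\ne0$ for $g\ge1$, and $a_1,\dots,a_{10}>0$.

If the eigenvalues are positive, call every $g\ge3$ *good*. Otherwise call $g\ge3$ good if $g\vartheta\bmod2\pi\in[\pi/50,49\pi/50]$. By equidistribution, the good integers have density at least $0.48$. For good $g$,
$$a_{g+i}/a_g\ \ (|i|\le2)\quad\text{and}\quad\Delta^g/a_g\quad\text{lie in }(0,C]. \tag{6}$$
For nonreal eigenvalues this follows from $a_g=\varrho^{g-1}\sin(g\vartheta)/\sin\vartheta$ and $\Delta=\varrho^2<1$. For positive eigenvalues, the larger being $\varrho$, it follows from $\varrho\le a_{g+1}/a_g\le2\varrho$ and $\Delta\le\varrho^2<1$.

For large $T$, let $\mathcal G$ be the set of good integers in $(T,2T]$, and fix $g_0\in\mathcal G$. Put
$$\xi_g=\frac{a_{g+2}/a_g}{a_{g_0+2}/a_{g_0}}\qquad(g\in\mathcal G).$$
Let $n_g$ be the denominator of $\xi_g$ in lowest terms, and let $\Lambda_T=\operatorname{lcm}\{n_g\mid g\in\mathcal G\}$.

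**Proposition 6.2.** *For large $T$ we have $n_g\le2^{O(T)}$ and $\log\Lambda_T\ge cT^{\nu-1}$.*

*Proof.* Let $\omega=(\lambda/\mu)^{q/2}$, and write the rational number $\omega+\omega^{-1}$ as $m_1/m_2$ in lowest terms, with $m_2>0$. Let $U_g$ be the sequence in (F3) with parameters $m_1,m_2^2$. Its characteristic roots are $m_2\omega^{\pm1}$. Hence $a_g=\kappa^{g-1}U_g$ with $\kappa=(\lambda\mu)^{q/2}/m_2$, and
$$\xi_g=\frac{U_{g+2}U_{g_0}}{U_gU_{g_0+2}} .$$
This bounds $n_g$. Since $\gcd(U_g,U_{g+2})$ divides $U_2$, the number $U_g$ divides $n_gU_2U_{g_0}$. Therefore
$$\Lambda_T\ge\operatorname{lcm}\{U_g\mid g\in\mathcal G\}\,/\,|U_2U_{g_0}|. \tag{7}$$

In Case III, $U_g=g$. The least common multiple in (7) equals $\operatorname{lcm}(1,\dots,2T)$, and (F2) applies.

In Case IV let $R=\max|m_2\omega^{\pm1}|$. Then $R>1$, since otherwise $m_2=1$ and $|m_1|\le2$, which makes $\omega$ a root of unity. We have $|U_g|\le CR^g$ for all $g$, and $|U_g|\ge cR^g$ for good $g$. Insert the numbers $U_g$ into the least common multiple in order of increasing $g$. By (F3), each one multiplies it by at least $|U_g|/\prod_{p\mid g}|U_{g/p}|$, where $p$ runs over primes. So its logarithm to base $R$ is at least
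$$\sum_{g\in\mathcal G}g-\sum_{T<g\le2T}\sum_{p\mid g}\frac gp-O(T\log T)\ \ge\ \frac32T^2\Big(0.48-\sum_p\frac1{p^2}-o(1)\Big).$$
Since $\sum_pp^{-2}<0.46$, the result follows from (7). ∎

### 6.2 Arithmetic by sweeping

We use only the times $qj$, which we call *steps* $j$. Step $j$ sweeps by $\pm v_j$, where $v_j=2d_{qj}$. For $i\le j$ we have $\det(v_i,v_j)=\Delta^ia_{j-i}\det(v_0,v_1)$. So the vectors $v_j$ are pairwise nonparallel, and
$$\Delta^{j-i}a_{k-j}\,v_i+a_{j-i}\,v_k=a_{k-i}\,v_j\qquad(i<j<k). \tag{8}$$

Let $X\subset[0,\infty)$ be finite, with $0\in X$. We say that $X$ is *held at step $t$ with origin $o$* if every singleton $\{o+xv_{t-1}\}$, $x\in X$, is available at that step.

**Proposition 6.3.** *There are constants $c,C$ such that the following holds for all large $T$. Suppose $\{0,\delta\}$ is held at some step, with $0<\delta\le C^{-T}$. Then, for suitable later signs, a set $X\subset[0,C^T\delta]$ with $|X|\ge2^{cT^\nu}$ is held at most $CT$ steps later, with the same origin.*

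*Proof.* Identity (8) is invariant under shifting the indices, so we number the initial step $0$ and take $o=0$. Sweeping the origin makes the segment $[0,1](\pm v_j)$ available from step $j\ge1$ on, with the sign of that step.

We obtain new points as intersections of two nonparallel available segments, in $O(T)$ rounds. In each round, every coefficient along a segment is nonnegative and, by (6), at most a constant times the largest number currently held. For $C$ large, the assumption on $\delta$ therefore keeps all these coefficients in $[0,1]$, and keeps the held numbers below $C^T\delta$.

*Preparation.* Give steps $1,\dots,2T$ the sign $+$. By (8), if $i<j<k\le i+10$, then the sweep of $xv_i$ by $v_k$ crosses $[0,1]v_j$ at a fixed positive multiple of $xv_j$. Use this with $(i,j,k)=(-1,1,2)$, and then with $(k-2,k-1,k)$ for $k=3,\dots,2T$. Some pair $\{0,\delta'\}$ with $\delta'>0$ is now held at step $2T$.

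*Multiplication.* Suppose $X$ is held at step $t-1$, where $2T<t\le3T$. Give steps $t,t+1,t+2$ the signs $-,+,+$. For $g\in\mathcal G$ we have $1\le t-g\le2T$, so $[0,1]v_{t-g}$ is available. For $x\in X$, (8) gives
$$y:=xv_{t-2}-x\frac{a_{g-2}}{a_g}v_t=x\frac{a_2\Delta^{g-2}}{a_g}v_{t-g},$$
$$y+x\frac{a_2a_{g+1}}{\Delta^3a_g}v_{t+2}=x\frac{a_2a_{g+2}}{\Delta^3a_g}v_{t+1}.$$
The first identity makes $y$ available at step $t$. The second shows that $\bigcup_{g\in\mathcal G}\eta\,\xi_gX$ is held at step $t+2$, where $\eta>0$ does not depend on $g$.

Perform $k_0=\lfloor T/3\rfloor$ such rounds. Since $\xi_{g_0}=1$, we then hold a positive multiple of
$$X_0=\{0\}\cup\{\xi_g^k\mid g\in\mathcal G,\ 1\le k\le k_0\}.$$

*Addition.* Suppose $X$ is held at step $t-1$, and let $x,x'\in X$. Give steps $t,\dots,t+4$ the signs $-,-,+,+,+$. By (8), the sweep of $x'v_{t-2}$ by $-v_t$ crosses $[0,1](-v_{t+1})$ at $-c_1x'v_{t+1}$, and
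$$v_{t-2}=c_2v_{t+2}-c_3v_{t+3},\qquad v_{t+1}=c_4v_{t+2}-c_5v_{t+3}.$$
Here $c_1,\dots,c_5$ are positive and independent of $t$. The point $y=c_2xv_{t+2}+c_1c_5x'v_{t+3}$ satisfies
$$y=xv_{t-2}+(c_3x+c_1c_5x')v_{t+3}=-c_1x'v_{t+1}+(c_2x+c_1c_4x')v_{t+2},$$
so it is available at step $t+3$. Its sweep by $v_{t+4}$ crosses $[0,1]v_{t+3}$ at $(\alpha x+\alpha'x')v_{t+3}$, where $\alpha=c_2a_2/\Delta$ and $\alpha'=c_1c_5$. Thus $\alpha X+\alpha'X$ is held at step $t+4$.

After $2m$ such rounds we hold a weighted sum of $4^m$ copies of $X$. Among these, $\binom{2m}m\ge2^m$ have the same weight $(\alpha\alpha')^m$. Taking $0$ from all other copies, we hold a common positive multiple of all sums of at most $2^m$ elements of $X_0$, with repetition allowed.

*Counting.* By Prop. 6.2, some $m=O(T)$ gives all sums
$$\sum_{g\in\mathcal G}\sum_{k=1}^{k_0}j_{g,k}\,\xi_g^k\qquad\text{with integers }0\le j_{g,k}<n_g .$$
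Now $n_g\xi_g^k$ is an integer multiple of $\xi_g^{k-1}$. Carrying downward from $k=k_0$ shows that these sums represent, modulo $1$, every integer combination of the numbers $\xi_g^{k_0}$. Those combinations form a subgroup of $\mathbb Q/\mathbb Z$ of order $\Lambda_T^{k_0}\ge2^{cT^\nu}$. ∎

Prop. 6.3 needs two points that are exponentially close, whereas $\mathcal H$ must be fixed. The proposition itself supplies such points.

**Proposition 6.4.** *In Cases III and IV, three lines suffice to obtain $2^{ct^\nu}$ walls in a fixed ball at every large time $t$, for suitable signs.*

*Proof.* With the constants of Prop. 6.3, fix a large $T_0$ such that $2^{cT_0^\nu}>2C^{T_0}+1$. Take a rational $\delta_0\in(0,C^{-T_0}]$. Let $\mathcal H$ consist of three rational lines having $0$ and $\delta_0v_{-1}$ among their intersection points.

Suppose $\{0,\delta\}$ is held with $0<\delta\le\delta_0$. Prop. 6.3 with $T=T_0$ produces two distinct held numbers at distance at most $\delta/2$. Move the origin to the point given by the smaller one. We have then at least halved $\delta$ in a bounded number of steps.

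Given a large $T$, we reach $\delta\le C^{-T}$ in $O(T)$ steps. Now apply Prop. 6.3 with $T$, and sweep the resulting points at the next step. This gives $2^{cT^\nu}$ available segments on distinct parallel lines at time $O(T)$. All points were obtained from the two initial ones by successive sweeps, so these segments lie in $\{0,\delta_0v_{-1}\}+2\mathcal D$. ∎

## 7. Lower bounds in reachable dimension at least three

### 7.1 The general case

Assume that $r\ge4$, or that $r=3$ and $A^3b$ is not a multiple of $b$. The sweeps at times $s+1,\dots,s+r-2$ span the subspace
$$Y_s=\operatorname{span}(d_{s+1},\dots,d_{s+r-2})=A^sY_0,$$
which has codimension two in $\mathcal C$. We call these times the *block* of $Y_s$.

**Proposition 7.1.** *There are a rational three-dimensional subspace $\Sigma\subseteq\mathcal C$ and an integer $T$ with the following property. Any $T$ consecutive positive times contain four disjoint blocks whose subspaces meet $\Sigma$ in four distinct lines that span $\Sigma$.*

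*Proof.* For $1\le s\le r-1$, the space $Y_s$ contains $d_{r-1}$ or $d_r$, so it differs from $Y_0$. If $r=3$, then $Y_3\ne Y_0$ by assumption. Thus any four consecutive spaces $Y_s$ are distinct, and they span $\mathcal C$. We can therefore choose, one after another, four distinct spaces $Y^1,\dots,Y^4$ with disjoint blocks that together span $\mathcal C$. Indeed, if $Y^1+Y^2\ne\mathcal C$, this sum is a hyperplane, and we take $Y^3$ not contained in it.

A generic three-dimensional $\Sigma$ meets the $Y^i$ in four distinct lines, since $Y^i\cap Y^j$ has codimension at least three for $i\ne j$. Write such a $\Sigma$ as $\operatorname{span}(y_1,y_2,y)$, with $y_1\in Y^1$ and $y_2\in Y^2$, and perturb $y_1,y_2$ within these spaces. The four intersections remain distinct lines.

Suppose they were coplanar for all small perturbations. For $i=3,4$, the nonzero images of $y_1,y_2$ in $\mathcal C/Y^i$ would always be parallel. Then $Y^1+Y^2+Y^i$ would be a hyperplane, necessarily equal to $Y^1+Y^2$. This is impossible, because the four spaces span $\mathcal C$.

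So some $\Sigma$ meets the $Y^i$ in distinct lines that span it. This property is Zariski open in a basis $M\in\mathcal C^3$ of $\Sigma$. Hence there is a nonzero polynomial $F$ such that it holds whenever $F(M)\ne0$. Fix a rational $M$ with $F(M)\neq 0$.

The matrix $A$ acts invertibly on the polynomials on $\mathcal C^3$ of degree at most $\deg F$. So the sequence $F(A^{-t}M)$ satisfies a linear recurrence that can be run in both directions. It is nonzero at $t=0$, and its runs of zeros therefore have bounded length. Whenever $F(A^{-t}M)\ne0$, the four blocks shifted by $t$ have the required property for $\Sigma$. ∎

**Proposition 7.2.** *Under the assumption of this subsection, some $\mathcal H$ and some signs give $2^{2^{ct}}$ walls in the unit ball at every large time $t$.*

*Proof.* Call a cone *visible* if it equals $\mathbb R_+S$ for an available convex set $S$ containing $0$. Visible cones remain visible and are closed under intersection. If $Q$ is visible at time $t-1$, then $Q+\mathbb R_+e_t$ is visible at time $t$.

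Regard the lines through $0$ in $\Sigma$ as the points of a projective plane. Call a set $G\subset\Sigma$ of nonzero, pairwise nonparallel vectors *spread* if no projective line contains more than $|G|/12$ of them. Start with a large spread set of rational vectors, for instance vectors on a conic. Choose $\mathcal H$ so that $\Sigma$ and the rays of these vectors are visible at time $0$.

Suppose that a spread set $G$, larger than a suitable absolute constant, has visible rays at time $t$. We construct a spread set $G'$ with $|G'|\ge|G|^{1.04}$ and with visible rays at time $t+T$.

Take four blocks in $t+1,\dots,t+T$ from Prop. 7.1. Let $Y^i$ be their subspaces, and let $y_i$ span $\Sigma\cap Y^i$. Remove from $G$ the vectors in the six planes $\operatorname{span}(y_i,y_j)$. At least half remain. Keep those with the most frequent sign pattern relative to these planes, and call this set $G^*$. Then $|G^*|\ge|G|/128$.

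Let $M_i$ be the number of projective lines through $y_i$ that meet $G^*$. Relabel so that $M_1\ge\dots\ge M_4$. A point of $G^*$ is determined by its lines through $y_2$ and $y_3$. Together with Theorem 2.1, this gives
$$M_1\ge c|G|^{6/11},\qquad M_2\ge c|G|^{1/2}. \tag{9}$$

Choose one representative $v\in G^*$ on each of the $M_1$ lines through $y_1$, and one representative $v'$ on each of the $M_2$ lines through $y_2$. Each pair lies strictly on one side of $\operatorname{span}(y_1,y_2)$, so
$$v+\alpha y_1=\sigma v'+\alpha'y_2\qquad\text{for some }\alpha,\alpha'\in\mathbb R\text{ and }\sigma>0. \tag{10}$$
After replacing $y_1$ or $y_2$ by its negative if necessary, at least $M_1M_2/4$ pairs have $\alpha,\alpha'\ge0$. Let $G'$ consist of their vectors (10). Each of these determines its two projective lines, so they are pairwise nonparallel.

For $i=1,2$, choose the signs in the block of $Y^i$ so that $y_i$ is a nonnegative combination of the sweep vectors. Sweeping $\mathbb R_+v$ through the block of $Y^1$ and intersecting with $\Sigma$ makes $\mathbb R_+v+\mathbb R_+y_1$ visible. Likewise $\mathbb R_+v'+\mathbb R_+y_2$ becomes visible. For each retained pair, these two cones intersect in the ray of (10). So the rays of $G'$ are visible at time $t+T$.

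By (9), $|G'|\ge c|G|^{23/22}\ge|G|^{1.04}$. The points of $G'$ lie in a grid of $M_1$ by $M_2$ lines, so a projective line contains at most $M_1\le4|G'|/M_2\le|G'|/12$ of them. Thus $G'$ is spread.

In the same round, the cones obtained by sweeping the rays $\mathbb R_+v$ span the hyperplanes $\mathbb Rv+Y^1$. These $M_1$ hyperplanes have distinct intersections with $\Sigma$, and they are walls in the unit ball. Iterating the round and using (9) proves the proposition. ∎

### 7.2 The remaining case

If $r=3$ and $A^3b=\kappa b$, only three sweep directions occur, and Theorem 2.1 does not apply. We compose affine maps instead.

**Proposition 7.3.** *If $r=3$ and $A^3b=\kappa b$, then some $\mathcal H$ and some signs give at least $2^{2^k}$ walls in a fixed ball at time $6k$, for every $k\ge0$.*

*Proof.* Use coordinates $z_1,z_2,z_3$ in the basis $d_1,d_2,d_3$. Choose the signs so that times $6k+1,\dots,6k+6$ sweep along each axis in both directions. These sweeps have length at least $2|\kappa|^{2k+1}$. Put $\theta=\min\{\frac12,\kappa^2\}$ and $I_k=[-\theta^{k+1},\theta^{k+1}]$. Each of the six sweeps is at least as long as $I_k$.

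For a binary word $w=w_1\dots w_\ell$, define
$$\phi_w(s)=\theta^\ell s+\sum_{i=1}^{\ell} w_i\theta^{i+2},\qquad H_{ij}(w)=\{z\mid z_i=\phi_w(z_j)\}\quad(i\ne j).$$
Then $\phi_{ww'}=\phi_w\circ\phi_{w'}$, and distinct words give distinct maps. If a nonempty word $w$ begins with $k$ zeros, then $0\le\phi_w(0)\le\theta^{k+1}/2$, so $\phi_w(I_k)\subseteq I_k$.

Let $\Omega_0=\{0,1\}^2$ and $\Omega_{k+1}=\{ww'\mid w,w'\in\Omega_k,\ w_{k+1}=0\}$. By induction, $\Omega_k$ consists of all words of length $2^{k+1}$ that vanish on a certain set of positions. This set includes the first $k$ positions and leaves at least $2^k+1$ positions free.

Let $\mathcal H$ consist of the planes $H_{ij}(w)$ with $w\in\Omega_0$. We claim that for each $w\in\Omega_k$ and $i\ne j$ there is a set $S_{ij}(w)$, available at time $6k$, with
$$H_{ij}(w)\cap I_k^3\subseteq S_{ij}(w)\subseteq H_{ij}(w).$$
This is clear for $k=0$. For the inductive step, let $w,w'\in\Omega_k$ and let $l$ be the third index. Sweep $S_{il}(w)\cap S_{lj}(w')$ in both directions along axis $l$. The result is contained in $H_{ij}(ww')$. It also contains every $z\in H_{ij}(ww')\cap I_k^3$, because replacing $z_l$ by $\phi_{w'}(z_j)\in I_k$ gives a point of $S_{il}(w)\cap S_{lj}(w')$. Since $I_{k+1}\subseteq I_k$, the claim follows.

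The planes $H_{12}(w)$, $w\in\Omega_k$, are distinct and meet the interior of $I_k^3$. They are therefore walls in any ball containing $I_0^3$. ∎

Applying Prop. 5.2 with $t=\lfloor N/C\rfloor$ to Props. 6.1, 6.4, 7.2 and 7.3 gives the lower bounds in Cases II–V. Together with Prop. 4.2, this proves Theorem 3.1.

**Example 7.1** (Example 3.1 continued). For the planar matrix of Example 3.1, any fixed regions admit a quotient with $O(N)$ states when $b=0$. For any rational $b\ne0$ and any target set as in Sec. 2.2, six suitably placed regions force $2^{\Theta(N^3)}$ states.

## 8. Conclusions and final remarks

Lyapunov slicing still yields a finite bisimulation when one bounded input is admitted. For rational systems with an invertible Schur matrix, we found the worst-case growth of the smallest quotient. In terms of the radius of the working set, it is logarithmic in Case I, polynomial in Case II, quasi-polynomial in Cases III and IV, and exponential in a power of the radius in Case V.

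The lower bounds concern exact bisimulation with suitably placed regions. They are not lower bounds for linear-time verification, since only $O(N)$ words of observations occur for fixed regions. We have not determined the constants in the exponents. Singular matrices, several inputs, and the exact planar rates for irrational data remain open.
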